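\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Nin}{\mathcal{N}_{\mathrm{in}}}
\newcommand{\Nout}{\mathcal{N}_{\mathrm{out}}}
\newcommand{\ravg}{r^{\mathrm{avg}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Deterministic Privacy of Eventually Periodic\\
Linear Average Consensus Algorithms}
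\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the privacy of exact average consensus against passive coalitions when
agents communicate by local broadcast over a strongly connected digraph. Esteki
and Kia determined which individual reference values one particular algorithm
conceals from one malicious agent. We determine how much of any linear function
of the reference values can be concealed from any coalition by the best linear
algorithm with public, eventually periodic gains. The algorithm may have any
finite order and may use locally chosen additive perturbations. The answer is a
min--max formula in the graph and the number of scalars that each agent
broadcasts during the start-up and one period. With generic weights, an
extension of the algorithm studied by Esteki and Kia attains it for all
coalitions at once. The formula gives the exact communication needed, in this
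class, to disclose only what every algorithm must disclose. We also extend the
upper bound to smooth nonlinear start-ups followed by an unperturbed periodic
linear phase, and prove a finite-time bound for aperiodic gains.
\end{abstract}

\section{Introduction}
We ask how much privacy a network can retain while it computes an exact average.
The agents $\VV=\{1,\dots,N\}$, $N\ge2$, hold \emph{reference values}
$r^i\in\real$, and each must obtain $\ravg=\frac1N\sum_i r^i$ asymptotically.
They communicate by local broadcast over a strongly connected digraph $\GG$, so
whatever an agent transmits reaches all of its in-neighbors. There are no secure
links and no secrets shared in advance. The \emph{private data} of an agent
consist of its reference value and all of its local choices. The adversary is
the following.

\begin{definition}[Malicious coalition]\label{def:coalition}
A malicious coalition is a nonempty set $\CC\subseteq\VV$ of agents that follow
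the algorithm and pool their information. It knows the graph and the algorithm.
It hears the broadcasts of its members, of their out-neighbors, and of any
further agents on which it eavesdrops. The remaining agents form the
\emph{unheard set} $\UU$. The \emph{view} of the coalition consists of the
private data of its members and all broadcasts of the agents outside $\UU$.
\end{definition}

Most privacy mechanisms start from the Laplacian algorithm~\cite{OM}
\begin{equation}\label{eq:lap}
x^i(k+1)=x^i(k)-\Delta\sum\nolimits_{j}a_{ij}\big(x^i(k)-x^j(k)\big),
\qquad x^i(0)=r^i,
\end{equation}
whose first broadcast is the reference value itself. Differential
privacy~\cite{NTC} gives up exact convergence, and encryption~\cite{RGW} rests on
computational assumptions. Perturbations that cancel over time avoid both
costs~\cite{MM,He,RK}. Mo and Murray~\cite{MM} identify the subspace disclosed to
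one agent of an undirected graph, and prove their scheme optimal among noise
injections into~\eqref{eq:lap}. Rezazadeh and Kia~\cite{RK} treat admissible
perturbations of the continuous-time Laplacian algorithm on weight-balanced
digraphs. Other proposals enlarge the local state~\cite{Ramos} or use
matrix-valued weights~\cite{Pan}. When secure point-to-point links are
available, exchanging one share with each neighbor protects everything except
the sums over the connected components of the honest agents~\cite{GKC}; see
also~\cite{Fer}. The communication capacity of secure summation on a complete
network of secure links was recently found by Sun~\cite{Sun}. Franklin and
Yung~\cite{FY} related the feasibility of privacy under partial broadcast to
hypergraph connectivity.

Privacy can also come from free initial conditions alone~\cite{DFL,EK}. Our
starting point is the theorem of Esteki and Kia~\cite[Theorem~3.3]{EK} on the
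algorithm of~\cite{KCM}. It states that $r^i$ is concealed from a single
malicious agent exactly when some out-neighbor of $i$ is not an out-neighbor of
that agent. (Each agent must be counted here as its own out-neighbor.) This
theorem concerns one value at a time, and values that are individually concealed
may still have their differences disclosed. It also leaves open whether other
dynamics would conceal more. We use the following measure to address both
points.

\begin{definition}[Privacy level]\label{def:privacy}
The \emph{ambiguity set} $\RR\subseteq\real^N$ of an execution is the set of
reference vectors of all executions with the same view. For
$\Phi\in\real^{m\times N}$, the \emph{privacy level} of $\Phi r$ is the Hausdorff
dimension of $\Phi\RR$, which is its usual dimension when $\Phi\RR$ is an affine
space. A group $\QQ\subseteq\VV$ is \emph{jointly private} if the projection of
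$\RR$ to the coordinates in $\QQ$ is all of $\real^{\QQ}$.
\end{definition}

For $\QQ=\{i\}$ this is the deterministic guarantee established in~\cite{EK}. We
optimize the privacy level over all linear algorithms whose gains are public and
become periodic after a finite start-up. The order of the local dynamics and the
locally chosen additive perturbations are unrestricted. The \emph{budget} $b^j$
of agent $j$ bounds the number of scalars it broadcasts during the start-up and
one period. For a time-invariant algorithm, this is the message dimension. Our
main result, Theorem~\ref{thm:main}, is that for positive integer budgets the
optimal privacy level is
\begin{equation}\label{eq:rho}
\rho_b(\UU,\Phi)=\min_{\Ss\subseteq\UU}
\Big\{\dim\Phi Z_{\Ss}+\sum\nolimits_{j\in\UU\setminus\Ss}b^j\Big\}.
\end{equation}
Here $Z_\Ss$ is spanned by the differences $e_j-e_i$ of standard basis vectors
for which $j\in\Ss$ and $i$ hears $j$. One time-invariant algorithm attains this
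level for all coalitions at once.

The theorem of~\cite{EK} corresponds to one malicious agent, $b\equiv1$ and
$\Phi=e_i^\top$. Unlike the bounds of~\cite{MM,RK,EK}, ours does not fix the
consensus dynamics. It shows that every time-invariant linear algorithm with
scalar messages discloses at least one linear combination per agent heard,
whatever its order. A slightly larger budget can remove all avoidable leakage.
For example, on an undirected graph without $4$-cycles, two scalars per message
ensure that a single malicious agent that does not eavesdrop learns only what it
would learn under every exact algorithm.

Our algorithm combines the zero-sum masks of~\cite{GKC} with the
indistinguishable executions of~\cite{EK}. The combinatorial form
of~\eqref{eq:rho} comes from Rado's theorem~\cite{Rado,Perfect}, and its use for
generic vectors drawn from subspaces goes back to Lov\'asz~\cite{Lovasz}. The
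main new step is an observer that works against every algorithm in the class. It
shows that the entire infinite broadcast of an unheard agent $j$ conceals at
most $b^j$ dimensions. Section~\ref{sec:examples} evaluates the formula on three
families of networks.

\section{Problem Setting}\label{sec:setting}
The digraph $\GG=(\VV,\EE)$ is strongly connected and has no loops. An edge
$(i,j)$ means that $i$ hears $j$; we write $i\in\Nin^j$ and $j\in\Nout^i$. A
\emph{weighting} is a matrix $A=[a_{ij}]$ that is positive on $\EE$ and zero
elsewhere. It is \emph{balanced} if $A\one=A^\top\one$, and its Laplacian is
$L=\operatorname{Diag}(A\one)-A$. Every edge lies on a directed cycle, so the
balanced weightings form a nonempty open subset $\mathcal W$ of a linear space.
A property holds for \emph{generic} weights in such a set if it holds outside
the zeros of a polynomial that does not vanish identically there. The exceptions
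then form a nowhere dense set of measure zero.

For $\Ss\subseteq\VV$, write $b(\Ss)=\sum_{j\in\Ss}b^j$ and
\[
Z_j=\spn\{e_j-e_i: i\in\Nin^j\},\qquad Z_\Ss=\sum\nolimits_{j\in\Ss}Z_j .
\]
Let $\GG_\Ss$ be the undirected graph on $\VV$ with the edges $\{i,j\}$,
$j\in\Ss$, $i\in\Nin^j$. Then $Z_\Ss$ consists of the vectors that sum to zero on
each component of $\GG_\Ss$. Let $\kappa_\QQ(\Ss)$ be the number of components
contained in $\QQ$, and put $\kappa=\kappa_\VV$. If $\Phi_\QQ$ selects the
coordinates in $\QQ$, then
\begin{equation}\label{eq:components}
\dim\Phi_\QQ Z_\Ss=|\QQ|-\kappa_\QQ(\Ss).
\end{equation}
The members of a coalition are isolated vertices of $\GG_\UU$, so the vectors in
$Z_\UU$ vanish on $\CC$.

A \emph{linear algorithm} has the form
\begin{subequations}\label{eq:linear}
\begin{align}
s^i(k+1)&=F^i(k)s^i(k)+\sum\nolimits_{j\in\Nout^i}G^{ij}(k)y^j(k)+f^i(k),\\
y^i(k)&=H^i(k)s^i(k)+g^i(k),\\
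x^i(k)&=c^i(k)s^i(k)+h^i(k).
\end{align}
\end{subequations}
The state $s^i$ has any finite dimension, $y^i(k)\in\real^{p^i(k)}$ is the
broadcast, and $x^i(k)\in\real$ is the estimate of the average. The gains
$F^i,G^{ij},H^i,c^i$ are public and may depend on the whole graph. The private
data $\omega^i=(r^i,s^i(0),f^i,g^i,h^i)$ range over a public nonempty set
$\Omega^i$. We assume nothing else about $\Omega^i$. In particular, the signals
$f^i,g^i,h^i$ may be unbounded and may depend nonlinearly on $r^i$.

An algorithm is \emph{exact} if $x^i(k)\to\ravg$ for all $i$ and all
$\omega\in\Omega^1\times\dots\times\Omega^N$. Let $b=(b^1,\dots,b^N)$ consist of
positive integers. A linear algorithm \emph{has budget $b$} if there are
$\tau\ge0$ and $T\ge1$ such that its gains are $T$-periodic for $k\ge\tau$ and
\begin{equation}\label{eq:budget}
\sum\nolimits_{k=0}^{\tau+T-1}p^i(k)\le b^i,\qquad i\in\VV .
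\end{equation}
The perturbation signals need not be periodic. Thus~\eqref{eq:lap} with any
locally chosen additive perturbations has budget $b\equiv1$.

We now give the algorithm that attains~\eqref{eq:rho}. Let $B=\max_i b^i$, and
fix public balanced weightings $A_\ell=[a_{\ell,ij}]$, $1\le\ell\le B$, with
Laplacians $L_\ell$. Agent $i$ privately chooses real numbers $x^i(0)$ and
$\theta^i_2,\dots,\theta^i_{b^i}$. We set $\theta^i_\ell=0$ for $\ell>b^i$. The
agent broadcasts $(x^i(k),\theta^i_2,\dots,\theta^i_{b^i})$, and the network runs
\begin{subequations}\label{eq:alg}
\begin{align}
v(k+1)&=v(k)+\Delta L_1x(k),\qquad v(0)=0,\label{eq:alg-v}\\
x(k+1)&=x(k)+\Delta\big(r-u-x(k)-L_1x(k)-v(k)\big),\\
u&=\sum\nolimits_{\ell=2}^{B}L_\ell\theta_\ell .
\end{align}
\end{subequations}
Row $i$ uses only quantities that agent $i$ holds or hears. This is a
time-invariant linear algorithm with budget $b$, and for $b\equiv1$ it is the
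algorithm of~\cite{KCM,EK}. Since $\theta_\ell$ is constant, the agents may
instead broadcast these numbers once, in $B-1$ scalar start-up rounds, and
afterwards send only $x^i(k)$. The budget and the information in the view are
the same.

Throughout, $\Delta\in(0,\min\{2,\bar\Delta\})$, where $\bar\Delta$ is the minimum
of $2\operatorname{Re}\lambda/|\lambda|^2$ over the nonzero eigenvalues $\lambda$
of $L_1$. Then $I-\Delta L_1$ is Schur stable on $\one^\perp$. The variable
$w=x+v-r+u$ satisfies
\begin{equation}\label{eq:w}
w(k+1)=(1-\Delta)w(k),\qquad x(k+1)=(I-\Delta L_1)x(k)-\Delta w(k).
\end{equation}
Hence $w$ and the projection of $x$ to $\one^\perp$ decay exponentially. Also
$\one^\top v=\one^\top u=0$, so $\one^\top(x-r)=\one^\top w$. Therefore
$x(k)\to\ravg\one$ exponentially, and~\eqref{eq:alg} is exact. The
dynamics~\eqref{eq:w} do not depend on $b$, so the additional scalars do not
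change the convergence rate.

\section{Privacy Preservation Analysis}
We first find the ambiguity set of~\eqref{eq:alg} and its dimension for generic
weights. We then construct an observer against an arbitrary exact linear
algorithm with the same budget. Agents are labeled so that $1\in\CC$. Since
$A_\ell$ is balanced,
\begin{equation}\label{eq:column}
L_\ell e_j=\sum\nolimits_{i\in\Nin^j}a_{\ell,ij}(e_j-e_i)\in Z_j .
\end{equation}

\begin{lemma}[The ambiguity set of algorithm~\eqref{eq:alg}]\label{lem:ambiguity}
For all balanced weightings, every coalition and every execution
of~\eqref{eq:alg},
\[
\RR=r+K_\UU,\qquad K_\UU=\spn\{L_\ell e_j: j\in\UU,\ 1\le\ell\le b^j\}.
\]
\end{lemma}
\begin{proof}
Write $\delta$ for the difference between two executions. Take any vectors
$\eta_\ell$ supported on $\{j\in\UU:b^j\ge\ell\}$, and set
\begin{equation}\label{eq:shift}
\begin{aligned}
\delta r&=\sum\nolimits_{\ell=1}^B L_\ell\eta_\ell, &
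\delta\theta_\ell&=\eta_\ell\quad(\ell\ge2),\\
\delta x(k)&=(1-\Delta)^k\eta_1, &
\delta v(k)&=\big(1-(1-\Delta)^k\big)L_1\eta_1 .
\end{aligned}
\end{equation}
Then $\delta r-\delta u=L_1\eta_1=L_1\delta x(k)+\delta v(k)$, and substitution
shows that these differences solve~\eqref{eq:alg}. Only agents in $\UU$ change
their broadcasts or their choices of $x^i(0)$ and $\theta^i_\ell$. Moreover,
$\delta r\in Z_\UU$ vanishes on $\CC$. The view is unchanged, so
$r+K_\UU\subseteq\RR$.

Conversely, suppose two executions have the same view. Then $\delta x(k)$ and
$\delta\theta_\ell$ are supported on $\UU$. As $\delta x^1\equiv0$, the two
averages agree, and $\delta x(k)\to0$ exponentially. Using $\delta w(k)\to0$ and
summing~\eqref{eq:alg-v}, we obtain
\[
\delta r=\delta u+\lim_{k\to\infty}\delta v(k)
=\sum_{\ell=2}^B L_\ell\,\delta\theta_\ell
+\Delta L_1\sum_{k=0}^\infty\delta x(k)\in K_\UU .\qedhere
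\]
\end{proof}

We use the defect form of Rado's theorem~\cite{Rado,Perfect}. Given finite sets
of vectors $X_1,\dots,X_n$, the largest number of linearly independent vectors
that can be chosen, at most one for each index $\alpha$ from $X_\alpha$, is
\[
\min_{J\subseteq\{1,\dots,n\}}
\Big\{\dim\spn\bigcup\nolimits_{\alpha\in J}X_\alpha+n-|J|\Big\}.
\]

\begin{lemma}[Privacy level under generic weights]\label{lem:generic}
Fix $b$ and $\Phi$. For generic $(A_1,\dots,A_B)\in\mathcal W^B$, we have
$\dim\Phi K_\UU=\rho_b(\UU,\Phi)$ for every $\UU$. If $\GG$ is undirected, the
same holds for generic symmetric weightings.
\end{lemma}
\begin{proof}
There are finitely many sets $\UU$, so it suffices to treat one. Write
$\rho=\rho_b(\UU,\Phi)$. For any $\Ss\subseteq\UU$, the generators of $K_\UU$ with
$j\in\Ss$ lie in $Z_\Ss$, and there are $b(\UU\setminus\Ss)$ others. Hence
$\dim\Phi K_\UU\le\rho$, and we may assume $\rho>0$.

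Apply Rado's theorem to the sets $X_{j,\ell}=\{\Phi(e_j-e_i):i\in\Nin^j\}$, where
$j\in\UU$ and $\ell\le b^j$. These sets do not depend on $\ell$, so a minimizing
$J$ contains all or none of the indices with a given $j$. The minimum is
therefore $\rho$. We obtain a set $\mathcal I$ of $\rho$ pairs $(j,\ell)$ and
listeners $\iota(j,\ell)\in\Nin^j$ such that the vectors
$\Phi(e_j-e_{\iota(j,\ell)})$ are independent. Let $\Phi'$ consist of $\rho$ rows
of $\Phi$ that preserve this independence. Consider the polynomial
\begin{align*}
D&=\det\Big[\Phi'\sum\nolimits_{i\in\Nin^j}a_{\ell,ij}(e_j-e_i)
\Big]_{(j,\ell)\in\mathcal I}\\
&=\sum_{\iota'}\Big(\prod_{(j,\ell)\in\mathcal I}a_{\ell,\iota'(j,\ell)\,j}\Big)
\det\big[\Phi'(e_j-e_{\iota'(j,\ell)})\big]_{(j,\ell)\in\mathcal I},
\end{align*}
where $\iota'$ runs over all choices of listeners. By~\eqref{eq:column}, it
suffices to show that $D$ does not vanish identically on the allowed weightings.

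With unconstrained weights, distinct choices $\iota'$ give distinct monomials,
and the monomial of $\iota$ has a nonzero coefficient. So $D\ne0$ for some
positive weights, which need not be balanced. Let $M_\ell$ be the matrix whose
$j$th column is $\sum_i a_{\ell,ij}(e_j-e_i)$. Then $-M_\ell^\top$ generates an
irreducible Markov chain, so $M_\ell\pi_\ell=0$ for a positive vector $\pi_\ell$.
This equation says that the weights $a_{\ell,ij}\pi_\ell^j$ are balanced. Passing
to them multiplies each column of the determinant by a positive number. Thus $D$
is nonzero at a point of $\mathcal W^B$.

For symmetric weightings, identify the variables $a_{\ell,ij}$ and $a_{\ell,ji}$.
For each $\ell$, independence implies that the edges $\{j,\iota(j,\ell)\}$ are
distinct and form a forest. A choice $\iota'$ with the same monomial as $\iota$
matches the same vertices $j$ bijectively to the same edges, each vertex to an
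incident edge. Two different such matchings would produce a cycle in the
vertex--edge incidence graph of a forest, which is impossible. Hence
$\iota'=\iota$, and the monomial of $\iota$ does not cancel.
\end{proof}

We turn to the upper bound. The observers of~\cite{MM,RK,EK} use the
conservation law of the Laplacian. An algorithm of the form~\eqref{eq:linear}
need not conserve the sum of its states, but the standard adjoint construction
provides a substitute.

\begin{lemma}[A conservation law for every linear algorithm]\label{lem:flow}
Consider~\eqref{eq:linear} with arbitrary gains. There are matrices
$W_j(k,t)\in\real^{N\times p^j(t)}$, determined by the gains and with columns in
$Z_j$, such that the $i$th entry of
\begin{equation}\label{eq:xi}
\xi(k)=x^1(k)e_1+\sum_{j\in\VV}\sum_{t=0}^{k-1}W_j(k,t)y^j(t)
\end{equation}
is a linear function of $\omega^i$ alone. Moreover, $\one^\top\xi(k)=x^1(k)$.
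\end{lemma}
\begin{proof}
Let $\Gamma(t)$ be the closed-loop state matrix. It has diagonal blocks $F^i(t)$
and blocks $G^{ij}(t)H^j(t)$ for $(i,j)\in\EE$. Put
$\bar c(k)=(c^1(k),0,\dots,0)$ and
\[
\psi(k,t)=\bar c(k)\Gamma(k-1)\cdots\Gamma(t),\qquad 0\le t\le k,
\]
where an empty product is the identity. Let $\psi^i$ be the block of $\psi$
belonging to agent $i$. Define $W_j(k,t)=0$ for $t\ge k$, and otherwise
\begin{equation}\label{eq:W}
W_j(k,t)=\sum\nolimits_{i\in\Nin^j}(e_j-e_i)\,\psi^i(k,t+1)G^{ij}(t).
\end{equation}
The columns lie in $Z_j$, which also gives $\one^\top\xi(k)=x^1(k)$.

Fix $k$ and abbreviate $\psi^i(k,t)$ to $\psi^i_t$. We have
\[
\psi^i_t=\psi^i_{t+1}F^i(t)+\sum\nolimits_{l\in\Nin^i}\psi^l_{t+1}G^{li}(t)H^i(t).
\]
Combining this with~\eqref{eq:linear} gives
\begin{align*}
\psi^i_{t+1}s^i(t+1)-\psi^i_ts^i(t)
={}&\psi^i_{t+1}\Big(\sum\nolimits_{j\in\Nout^i}G^{ij}(t)y^j(t)+f^i(t)\Big)\\
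&-\sum\nolimits_{l\in\Nin^i}\psi^l_{t+1}G^{li}(t)\big(y^i(t)-g^i(t)\big).
\end{align*}
The terms containing broadcasts equal minus the $i$th entry of
$\sum_jW_j(k,t)y^j(t)$. Sum over $t<k$ and use
$\psi^i_ks^i(k)=(e_1)_i\,(x^1(k)-h^1(k))$. This yields
\[
\xi^i(k)=(e_1)_i\,h^1(k)+\psi^i_0s^i(0)
+\sum_{t=0}^{k-1}\Big(\psi^i_{t+1}f^i(t)
+\sum_{l\in\Nin^i}\psi^l_{t+1}G^{li}(t)g^i(t)\Big),
\]
which involves only $\omega^i$.
\end{proof}

The coalition can compute the part of~\eqref{eq:xi} that it hears, namely
\begin{equation}\label{eq:xihat}
\hat\xi(k)=x^1(k)e_1+\sum_{j\notin\UU}\sum_{t=0}^{k-1}W_j(k,t)y^j(t).
\end{equation}
The number of missing terms grows with $k$. For eventually periodic gains, a
single finite impulse response filter cancels all of them.

\begin{lemma}[Loss of privacy under any algorithm with budget $b$]\label{lem:observer}
Consider an exact linear algorithm with budget $b$, a coalition, and
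$\Phi\in\real^{m\times N}$. There is a matrix $\bar P$ with $m$ columns and rank at
least $m-\rho_b(\UU,\Phi)$, and a causal observer using only the view, whose
output converges to $\bar P\Phi r$ in every execution.
\end{lemma}
\begin{proof}
\emph{Step 1: the limit of $\xi$.} Fix any $\bar\omega\in\prod_i\Omega^i$, with
reference vector $\bar r$ and sequence $\bar\xi(k)$. The coalition can compute
these in advance. Replace only $\bar\omega^i$ by $\omega^i$. By
Lemma~\ref{lem:flow}, this changes $x^1(k)$ by $\xi^i(k)-\bar\xi^i(k)$. By
exactness, it changes the limit of $x^1$ by $(r^i-\bar r^i)/N$. Therefore
\begin{equation}\label{eq:limit}
N\big(\xi(k)-\bar\xi(k)\big)\to r-\bar r .
\end{equation}

\emph{Step 2: a rational representation.} Let $k_n=\tau+nT$ and
$\Lambda=\Gamma(\tau+T-1)\cdots\Gamma(\tau)$. Periodicity gives
\[
\psi(k_n,t+1)=
\begin{cases}
\bar c(\tau)\Lambda^n\,\Gamma(\tau-1)\cdots\Gamma(t+1), & t<\tau,\\
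\bar c(\tau)\Lambda^{n-1}\,\Gamma(\tau+T-1)\cdots\Gamma(t+1),
& \tau\le t<\tau+T,\ n\ge1 .
\end{cases}
\]
We work with formal power series in $q$, so no growth condition on the signals
is needed. For $t<\tau+T$, put
\[
M_{j,t}(q)=\sum_{n\ge0}W_j(k_n,t)q^n,\qquad
Y_{j,t}(q)=
\begin{cases}
y^j(t), & t<\tau,\\
\sum_{\nu\ge0}y^j(t+\nu T)q^\nu, & t\ge\tau .
\end{cases}
\]
By~\eqref{eq:W} and $\sum_n\Lambda^nq^n=(I-q\Lambda)^{-1}$, each $M_{j,t}$ is a
rational matrix. For $t\ge\tau$, periodicity also gives
$W_j(k_{n+\nu},t+\nu T)=W_j(k_n,t)$. Comparing coefficients, we find
\begin{equation}\label{eq:series}
\sum_{n\ge0}\big(\xi(k_n)-\hat\xi(k_n)\big)q^n
=\sum_{j\in\UU}\sum_{t<\tau+T}M_{j,t}(q)Y_{j,t}(q)=M(q)Y(q),
\end{equation}
where $M$ concatenates the matrices $M_{j,t}$ with $j\in\UU$ and $Y$ stacks the
corresponding $Y_{j,t}$.

\emph{Step 3: the rank bound.} By~\eqref{eq:budget}, agent $j$ contributes at most
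$b^j$ columns to $M$. Their coefficients lie in $Z_j$, so these columns lie in
the span of $Z_j$ over the field $\real(q)$. For every $\Ss\subseteq\UU$, the rank
of $\Phi M$ over $\real(q)$ is thus at most $\dim\Phi Z_\Ss+b(\UU\setminus\Ss)$.
Write this rank as $m-d$, so that $d\ge m-\rho_b(\UU,\Phi)$.

\emph{Step 4: the filter.} Clear the denominators of $\Phi M$ and row-reduce over
$\real[q]$. This gives a polynomial matrix $R(q)$ with nonzero constant
determinant such that the last $d$ rows of $R\Phi M$ vanish. Let
$P(q)=\sum_{a=0}^{n_0}P_aq^a$ consist of the last $d$ rows of $R$. Then
$P\Phi M=0$, and $\bar P=P(1)$ has rank $d$ because $R(1)$ is invertible. For
$n\ge n_0$, define the observer
\[
\hat z(n)=\bar P\Phi\bar r
+N\sum_{a=0}^{n_0}P_a\Phi\big(\hat\xi(k_{n-a})-\bar\xi(k_{n-a})\big).
\]
Multiplying~\eqref{eq:series} by $P\Phi$ shows that $\hat z(n)$ is unchanged when
$\hat\xi$ is replaced by $\xi$. The sum has a fixed finite number of terms,
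so~\eqref{eq:limit} gives $\hat z(n)\to\bar P\Phi r$.
\end{proof}

The two bounds meet, and we obtain the main result.

\begin{theorem}[Optimal privacy preservation for a given budget]\label{thm:main}
Let $\GG$ be strongly connected, let $b$ be a vector of positive integers, and
let $\Phi\in\real^{m\times N}$.
\begin{enumerate}
\item[(a)] For every exact linear algorithm with budget $b$, every coalition and
every execution, $\Phi\RR$ is contained in an affine space of dimension at most
$\rho_b(\UU,\Phi)$.
\item[(b)] For algorithm~\eqref{eq:alg} with generic balanced weightings,
$\Phi\RR$ is an affine space of dimension exactly $\rho_b(\UU,\Phi)$, for all
coalitions and executions. On an undirected graph, generic symmetric weightings
suffice.
\item[(c)] Over all exact linear algorithms with budget $b$, the least number of
independent linear combinations of $(r^i)_{i\in\QQ}$ determined by the view is
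\[
\max_{\Ss\subseteq\UU}\big\{\kappa_\QQ(\Ss)-b(\UU\setminus\Ss)\big\}.
\]
Such an algorithm can keep $\QQ$ jointly private if and only if this number is
zero. One generic choice of weights in~\eqref{eq:alg} is optimal for all groups
and coalitions.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:observer} gives $\Phi\RR\subseteq\Phi r+\ker\bar P$, which
proves~(a). Lemmas~\ref{lem:ambiguity} and~\ref{lem:generic} prove~(b). For~(c),
apply (a) and (b) to the finitely many matrices $\Phi_\QQ$ and
use~\eqref{eq:components}.
\end{proof}

The weighting $A_1$ can be taken arbitrarily close to any prescribed balanced
weighting. On an undirected graph, each link may draw its $B$ public weights
independently from a density on $(0,\infty)$, and (b) then holds almost surely.

\begin{remark}[What every algorithm discloses]\label{rem:universal}
The usual partition argument from private computation (cf.~\cite{CK,FY}) gives
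$\RR\subseteq r+Z_\UU$ for every exact algorithm, linear or not. To see this, take
two executions with the same view and a component $\mathcal D\ne\{1\}$ of
$\GG_\UU$. Give the agents in $\mathcal D$ their private data from the second
execution, and the others their data from the first. Every broadcast that
crosses between $\mathcal D$ and its complement comes from a heard agent, so it
is the same in both executions. By induction on time, the agents in $\mathcal D$
behave as in the second execution and the others as in the first. The limit at
agent $1$ is unchanged, so $\sum_{i\in\mathcal D}r^i$ is the same in both. The
value $r^1$ is itself part of the view. We say that the leakage is
\emph{minimal} if $\RR=r+Z_\UU$.
\end{remark}

\begin{corollary}[Scalar messages and the cost of minimal leakage]\label{cor:cost}
Let $\GG$ be strongly connected.
\begin{enumerate}
\item[(a)] Under~\eqref{eq:alg}, with any balanced weightings, agent $i$ is
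private if and only if $\UU$ contains $i$ or an out-neighbor of $i$.
\item[(b)] Every exact time-invariant linear algorithm with scalar broadcasts
discloses at least $N-|\UU|$ independent linear combinations of $r$, counting
the coalition's own values. The algorithm of~\cite{EK} attains this bound for
every balanced weighting.
\item[(c)] An exact linear algorithm with budget $b$ can have minimal leakage if
and only if
\begin{equation}\label{eq:threshold}
b(\UU\setminus\Ss)\ge\kappa(\Ss)-\kappa(\UU)\qquad\text{for all }\Ss\subseteq\UU .
\end{equation}
\item[(d)] Suppose $\GG$ is undirected and any two nonadjacent agents have at
most $\mu$ common neighbors. With $b\equiv\mu n_c+1$ and generic symmetric
weightings, \eqref{eq:alg} has minimal leakage to every coalition of at most
$n_c$ agents that does not eavesdrop. For all $\mu,n_c\ge1$, there is such a graph
on which no exact linear algorithm with budget $b\equiv\mu n_c$ does so.
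\end{enumerate}
\end{corollary}
\begin{proof}
By~\eqref{eq:column}, the $i$th entry of $L_\ell e_j$ is nonzero exactly when
$j=i$ or $j\in\Nout^i$. With Lemma~\ref{lem:ambiguity}, this proves~(a). For~(b),
taking $\Ss=\emptyset$ gives $\rho_1(\UU,I)\le|\UU|$. The columns $L_1e_j$,
$j\in\UU$, are independent because $\ker L_1=\spn\{\one\}$ and $\UU\ne\VV$.
For~(c), condition~\eqref{eq:threshold} says that $\rho_b(\UU,I)=\dim Z_\UU$, so
Theorem~\ref{thm:main} applies.

For~(d), take a rooted spanning tree in each component of the subgraph induced
by $\UU$. Assign to each $j\in\UU$ the edge to its parent, if any, and all its
edges to heard agents. A heard neighbor of $j$ is a common neighbor of $j$ and a
member of $\CC$, and $j$ is adjacent to no member. So $j$ is assigned at most
$\mu n_c+1$ edges. The assigned edges connect every component of $\GG_\UU$, and
their vectors $e_j-e_i$ therefore span $Z_\UU$. Those assigned to $\Ss$ lie in
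$Z_\Ss$. Hence $\dim Z_\UU\le\dim Z_\Ss+b(\UU\setminus\Ss)$, which
is~\eqref{eq:threshold}.

For sharpness, take $n_c$ malicious agents and two adjacent agents $j_1,j_2$.
Join each malicious agent to each of $j_1,j_2$ by $\mu$ paths of length two, all
with distinct midpoints. Nonadjacent agents have at most $\mu$ common neighbors,
and $\UU=\{j_1,j_2\}$. But $\dim Z_\UU=2\mu n_c+1$, while $b(\UU)=2\mu n_c$.
\end{proof}

\begin{remark}[An initialization-free variant]
Initialization-free private averaging was studied in~\cite{DFL}
and~\cite[Remark~3.1]{EK}. The optimal level is also attainable without the
condition $v(0)=0$. Let agent $i$ broadcast $s^i(k)$ and its numbers
$\theta^i_\ell$, and run
\[
x(k)=r-u-L_1s(k),\qquad s(k+1)=s(k)+\Delta x(k),\qquad s(0)\text{ arbitrary}.
\]
Then $x(k+1)=(I-\Delta L_1)x(k)$ and $\one^\top x=\one^\top r$, so the algorithm is
exact. Shifting $r$ and $\theta_\ell$ as in~\eqref{eq:shift}, and $s$ by $\eta_1$,
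preserves the view. Conversely, equal views give $\delta r-\delta x(k)\in K_\UU$
and $\delta x(k)\to0$. Thus again $\RR=r+K_\UU$. The cost is that $s(k)$ grows
linearly when $\ravg\ne0$.
\end{remark}

\begin{remark}[Statistical privacy]
Draw the free numbers $x^i(0),\theta^i_\ell$ in~\eqref{eq:alg} independently from
a centered Gaussian with variance $\sigma^2$. By~\eqref{eq:shift}, adding
$\sum_\ell L_\ell\eta_\ell$ to $r$ affects the view in the same way as subtracting
the $\eta_\ell$ from these numbers. By data processing, the Kullback--Leibler
divergence between the two distributions of the view is at most
$\sum_\ell\|\eta_\ell\|^2/(2\sigma^2)$. This tends to zero as $\sigma$ grows, at
the price of a larger transient. Weights near the exceptional set of
Lemma~\ref{lem:generic} may require large $\eta_\ell$.
\end{remark}

We next ask whether leaving the class of Theorem~\ref{thm:main} helps. One option
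is a nonlinear start-up, for example one with privately chosen gains. An
algorithm has a \emph{smooth start-up} if it has the following form. The private
data $\omega^i$ range over a finite-dimensional Euclidean space and have $r^i$
as a coordinate. The state $s^i(0)$ is a $C^\infty$ function of $\omega^i$. For
$k<\tau$, the broadcast $y^i(k)$ is a $C^\infty$ function of $s^i(k)$, and
$s^i(k+1)$ is a $C^\infty$ function of $s^i(k)$ and the received messages. For
$k\ge\tau$, the algorithm is~\eqref{eq:linear} with public $T$-periodic gains and
$f^i=g^i=h^i=0$. Constant inputs such as $r^i$ can be stored in the state. The
budget is still defined by~\eqref{eq:budget}.

We use the Sard--Federer theorem~\cite[Theorem~3.4.3]{Federer} in the following
form. Under a $C^\infty$ map from a finite-dimensional manifold to $\real^m$, the
set where the differential has rank at most $\rho$ has an image of Hausdorff
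dimension at most $\rho$.

\begin{theorem}[A smooth nonlinear start-up does not raise the privacy level]\label{thm:smooth}
For every exact algorithm with a smooth start-up and budget $b$, every coalition,
every execution and every $\Phi$, the privacy level of $\Phi r$ is at most
$\rho_b(\UU,\Phi)$.
\end{theorem}
\begin{proof}
Write $\rho=\rho_b(\UU,\Phi)$, and let $\omega\in\real^n$ collect all private
data. Linearize the algorithm along the execution at $\omega$, setting the
estimates before time $\tau$ to zero. The result is a linear algorithm with
budget $b$, in which the private data of agent $i$ are determined by an
arbitrary tangent vector $\delta\omega^i$.

This linearization is exact. Indeed, consider the pairs $(s,r)$ for which the
linear phase, started at $s(\tau)=s$, has all estimates converging to $\ravg$.
They form a finite-dimensional linear space. The smooth map
$\omega\mapsto(s(\tau),r)$ takes values in this space, and hence so does its
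differential.

Let $\phi_1,\phi_2,\dots$ be the scalar coordinates of the view. They are smooth
functions of $\omega$. Put $E(\omega)=\bigcap_a\ker d\phi_a(\omega)$. A vector in
$E(\omega)$ gives an execution of the linearization with the same view as the
zero execution. By Theorem~\ref{thm:main}(a), the map
$\delta\omega\mapsto\Phi\,\delta r$ has rank at most $\rho$ on $E(\omega)$.

Let $\mathcal O$ be the set of all $\omega$ with a given view, and let
$\mathcal O_d=\{\omega\in\mathcal O:\dim E(\omega)=d\}$. At $\omega_0\in\mathcal O_d$,
choose $n-d$ of the functions $\phi_a$ with independent differentials. In a
neighborhood of $\omega_0$, their common level set is a $d$-dimensional manifold
$\mathcal M$ that contains all points of $\mathcal O$ in that neighborhood. At each
$\omega\in\mathcal M\cap\mathcal O_d$, the tangent space of $\mathcal M$ contains
$E(\omega)$ and has the same dimension, so the two are equal. The restriction of
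$\omega\mapsto\Phi r$ to $\mathcal M$ thus has rank at most $\rho$ at these points.
By the Sard--Federer theorem, the image of $\mathcal M\cap\mathcal O_d$ has
Hausdorff dimension at most $\rho$. Countably many such neighborhoods cover each
of $\mathcal O_0,\dots,\mathcal O_n$, so the same bound holds for $\Phi\RR$.
\end{proof}

Another option is to use gains that never become periodic.
Theorem~\ref{thm:main} does not bound the asymptotic privacy of such an
algorithm. The same formula does limit what it can conceal at any finite time at
which its estimate is accurate.

\begin{theorem}[Accuracy forces disclosure under arbitrary gains]\label{thm:finite}
Consider~\eqref{eq:linear} with arbitrary public gains, not necessarily exact.
Let $\omega^1,\dots,\omega^N$ be independent, with known distributions and
square-integrable coordinates. Suppose each agent $j$ broadcasts at most $b^j$
scalars before time $k$, and the estimate of agent $1\in\CC$ satisfies
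\[
\mathbb E\Big(Nx^1(k)-\sum\nolimits_i r^i\Big)^2\le\varepsilon^2 .
\]
Then there are a fixed orthogonal projection $P$ of rank at least
$N-\rho_b(\UU,I)$ and an affine function $\hat z$ of the view up to time $k$ such
that $\mathbb E\|\hat z-Pr\|^2\le\varepsilon^2$.
\end{theorem}
\begin{proof}
For each $j$, the matrices $W_j(k,t)$, $t<k$, have at most $b^j$ columns in total,
all in $Z_j$. The columns with $j\in\UU$ therefore span a space of dimension at
most $\rho_b(\UU,I)$. Let $P$ project onto its orthogonal complement, so that
$P\xi(k)=P\hat\xi(k)$. By Lemma~\ref{lem:flow}, the vector $\zeta=N\xi(k)-r$ has
independent entries whose sum is $Nx^1(k)-\sum_i r^i$. Set
$\hat z=P(N\hat\xi(k)-\mathbb E\zeta)$. Then
\[
\mathbb E\|\hat z-Pr\|^2=\mathbb E\|P(\zeta-\mathbb E\zeta)\|^2
\le\sum\nolimits_i\Var(\zeta^i)=\Var\Big(\sum\nolimits_i\zeta^i\Big)
\le\varepsilon^2 .\qedhere
\]
\end{proof}

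\section{Demonstration Examples}\label{sec:examples}
In this section the graphs are undirected and the coalitions do not eavesdrop.

\paragraph{Five generators.}
Take the edges $\{1,2\},\{2,3\},\{1,5\},\{3,5\},\{4,5\}$ with unit weights, and the
power dispatch data $r=(188.3,\,592.5,\,2567.2,\,1793.3,\,2567.2)$
of~\cite[Section~4]{EK}. Let agent $5$ be malicious, so that $\UU=\{2\}$. For
$b\equiv1$, the space $K_\UU$ is spanned by $(-1,2,-1,0,0)$. Agents $1,2,3$ are
each private, yet agent $5$ recovers
\[
r^3-r^1=2378.9,\qquad 2r^1+r^2=969.1 .
\]
By Corollary~\ref{cor:cost}(b), no exact time-invariant linear algorithm with
scalar messages keeps any two of these agents jointly private.

Now let agent $2$ broadcast one additional scalar, once. In the second symmetric
weighting, give the edge $\{2,3\}$ weight $2$ and all other edges weight $1$. This
adds the direction $L_2e_2=(-1,3,-2,0,0)$, so $K_\UU=Z_\UU$. Agent $5$ then learns
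only $r^4$ and $r^1+r^2+r^3$, which is unavoidable by Remark~\ref{rem:universal}.

\paragraph{A bottleneck.}
Let $n\ge3$. Join a malicious agent and a hub $j_0$ to each of $i_1,\dots,i_n$, and
attach $n$ leaves to $i_1$. Then $N=2n+2$, and $\UU$ consists of the hub and the
leaves. The spaces $Z_j$, $j\in\UU$, form a direct sum, so
\[
\rho_b(\UU,I)=n+\min\{b^{j_0},n\}.
\]
For $b\equiv2$ this is $n+2$, which is below both $b(\UU)=2n+2$ and
$\dim Z_\UU=2n$. Intermediate sets $\Ss$ are therefore needed in~\eqref{eq:rho}.
Minimal leakage requires $b^{j_0}\ge n$, although the diameter is only $3$. In the
setting of Theorem~\ref{thm:finite}, suppose a linear algorithm with scalar
messages gives the malicious agent the sum with mean square error
$\varepsilon^2$ after $k<n$ steps. It then exposes $n-k$ orthonormal combinations
beyond that agent's own value and the sum, with total mean square error at most
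$\varepsilon^2$.

\paragraph{Dense random networks.}
Fix $\beta\in(0,1)$, a coalition size $n_c$ and a uniform budget $b$. Include each
edge independently with probability $\beta$. We claim that, with probability
tending to one as $N\to\infty$, the graph is connected and every coalition of
size $n_c$ satisfies
\begin{equation}\label{eq:random}
|\UU|=\big((1-\beta)^{n_c}+o(1)\big)N,\qquad
\rho_b(\UU,I)=\min\{b|\UU|,\ N-n_c-1\}.
\end{equation}

Put $\gamma=\beta^2(1-\beta)^{n_c}/2$ and $a=\lceil\sqrt N\rceil$. Chernoff and
union bounds give connectivity and the estimate of $|\UU|$. They also show that,
for every coalition, any two agents outside it have at least $\gamma N$ common
neighbors in $\UU$. In addition, any two disjoint sets of $a$ agents are joined
by an edge, except with probability at most $N^{2a}(1-\beta)^{a^2}\to0$. Assume
these properties, let $N$ be large, and consider the term of~\eqref{eq:rho} for a
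set $\Ss\subseteq\UU$.
\begin{itemize}
\item If $|\UU\setminus\Ss|<\gamma N$, any two agents outside $\CC$ have a common
neighbor in $\Ss$. Hence $\dim Z_\Ss=N-n_c-1$.
\item If $b|\Ss|\le\gamma N$, then $\dim Z_\Ss\ge b|\Ss|$, because each member of
$\Ss$ has degree at least $\gamma N$. The term is at least $b|\UU|$.
\item Otherwise $|\Ss|\ge2a$. If $\GG_\Ss$ had at least $2a$ components, some $a$ of
them would together contain at most half of $\Ss$. One vertex from each of these
would give $a$ vertices with no edge to the remaining members of $\Ss$, a
contradiction. So the term exceeds $N-2a+\gamma N\ge N$.
\end{itemize}
The choices $\Ss=\emptyset$ and $\Ss=\UU$ attain the two values
in~\eqref{eq:random}, which proves the claim.

Thus any constant budget $b>(1-\beta)^{-n_c}$ suffices for every such coalition to
learn only the average and its own values. For $\beta=0.4$ and one malicious
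agent, every exact time-invariant linear algorithm with scalar messages
discloses at least $(0.4-o(1))N$ independent combinations. With one additional
scalar per agent, sent once, algorithm~\eqref{eq:alg} with generic weights
discloses only the average.

\section{Conclusion}
We determined the optimal deterministic privacy level of exact linear average
consensus with public, eventually periodic gains under local broadcast. The
result holds for every strongly connected digraph, passive coalition, positive
budget and linear function of the reference values. Within this class, higher
order dynamics and additive perturbations cannot improve on
algorithm~\eqref{eq:alg} with generic weights. A smooth nonlinear start-up
followed by an unperturbed periodic linear phase cannot improve on it either.
For aperiodic linear gains, the same formula gives a finite-time relation
between accuracy and disclosure. Algorithms that remain nonlinear, or keep their
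gains secret for all time, are constrained here only by
Remark~\ref{rem:universal}.

\begin{thebibliography}{99}
\bibitem{OM} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks
of agents with switching topology and time-delays,'' \emph{IEEE Trans. Automatic
Control}, vol.~49, no.~9, pp.~1520--1533, 2004.
\bibitem{NTC} E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially
private average consensus: Obstructions, trade-offs, and optimal algorithm
design,'' \emph{Automatica}, vol.~81, pp.~221--231, 2017.
\bibitem{RGW} M.~Ruan, H.~Gao, and Y.~Wang, ``Secure and privacy-preserving
consensus,'' \emph{IEEE Trans. Automatic Control}, vol.~64, no.~10,
pp.~4035--4049, 2019.
\bibitem{MM} Y.~Mo and R.~M. Murray, ``Privacy preserving average consensus,''
\emph{IEEE Trans. Automatic Control}, vol.~62, no.~2, pp.~753--765, 2017.
\bibitem{He} J.~He, L.~Cai, C.~Zhao, P.~Cheng, and X.~Guan, ``Privacy-preserving
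average consensus: Privacy analysis and algorithm design,'' \emph{IEEE Trans.
Signal and Information Processing over Networks}, vol.~5, no.~1, pp.~127--138,
2019.
\bibitem{RK} N.~Rezazadeh and S.~S. Kia, ``Privacy preservation in
continuous-time average consensus algorithm via deterministic additive
perturbation signals,'' arXiv:1904.05286.
\bibitem{Ramos} G.~Ramos, A.~P. Aguiar, S.~Kar, and S.~Pequito, ``Distributed
design of deterministic discrete-time privacy preserving average consensus for
multi-agent systems through network augmentation,'' arXiv:2112.09914.
\bibitem{Pan} L.~Pan et al., ``Vector-valued privacy-preserving average
consensus,'' arXiv:2209.10786.
\bibitem{GKC} N.~Gupta, J.~Katz, and N.~Chopra, ``Information-theoretic privacy
in distributed average consensus,'' arXiv:1809.01794.
\bibitem{Fer} M.~Fereydounian, A.~Mokhtari, R.~Pedarsani, and H.~Hassani,
``Provably private distributed averaging consensus: An information-theoretic
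approach,'' arXiv:2202.09398.
\bibitem{Sun} H.~Sun, ``The capacity of interactive secure summation,''
arXiv:2610.29954.
\bibitem{FY} M.~Franklin and M.~Yung, ``Secure hypergraphs: Privacy from partial
broadcast,'' in \emph{Proc. 27th ACM Symposium on Theory of Computing},
pp.~36--44, 1995.
\bibitem{DFL} I.~L. Donato Ridgley, R.~A. Freeman, and K.~M. Lynch, ``Simple,
private, and accurate distributed averaging,'' in \emph{Proc. 57th Allerton
Conference on Communication, Control, and Computing}, 2019.
\bibitem{EK} A.-S. Esteki and S.~S. Kia, ``Deterministic privacy preservation in
static average consensus problem,'' arXiv:2012.04213.
\bibitem{KCM} S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Dynamic average
consensus under limited control authority and privacy requirements,''
\emph{International Journal of Robust and Nonlinear Control}, vol.~25, no.~13,
pp.~1941--1966, 2015.
\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quarterly
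Journal of Mathematics}, vol.~13, pp.~83--89, 1942.
\bibitem{Perfect} H.~Perfect, ``A generalization of Rado's theorem on independent
transversals,'' \emph{Proc. Cambridge Philosophical Society}, vol.~66,
pp.~513--515, 1969.
\bibitem{Lovasz} L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in
\emph{Combinatorial Surveys}, pp.~45--86, Academic Press, 1977.
\bibitem{CK} B.~Chor and E.~Kushilevitz, ``A zero-one law for Boolean privacy,''
\emph{SIAM Journal on Discrete Mathematics}, vol.~4, no.~1, pp.~36--47, 1991.
\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.
\end{thebibliography}

\end{document}
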